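# The Price of Contraction in the Dual Approach to Recursive Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive dual of Messner, Pavoni and Sleet owes its contraction property to the concavity of its Bellman operator. One may try to remove its duality gap by adding or transforming forward-looking state variables. We bound what this can achieve when the a priori payoff bounds are held fixed. Consider unconstrained problems with finitely many shocks and actions, and with payoffs strictly inside those bounds. If optimal actions differ enough in their transition probabilities, then no such reformulation is both exact and covered by the contraction theorem. In these problems every monotone, concave Bellman operator that respects weak duality can turn an approximation error $\varepsilon$ into a value error of order $\varepsilon^{\gamma}$, and we find the best exponent $\gamma<1$. When payoffs and transitions depend only on the action, we also find the exact exponential rate at which the margin of contraction must vanish, as patience grows, for the dual value to stay below a given level. Related lower bounds hold for repeated moral hazard and for a financing problem with exogenous shocks.

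JEL codes: C61, C63, D82, D86.

Keywords: Duality Gap, Dynamic Programming, Moral Hazard, Channel Capacity.

## 1 Introduction

Messner, Pavoni and Sleet (2013), henceforth MPS, show that a wide class of dynamic problems have recursive duals. The dual Bellman operator is always monotone and concave, and given suitable bounding functions it is a contraction. Its fixed point bounds the optimal payoff from above. Outside concave problems, the bound need not be tight.

The dual depends on the state variables used to write the problem down, and this suggests a remedy. Adding a non-linear function of the state to the list of states gives the Lagrangian a non-linear price, and such prices can close duality gaps (Rockafellar, 1974). The new dual is again recursive and its operator is again concave. We ask whether a good choice of state variables can deliver exactness while keeping the contraction theorem.

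In general it cannot. We allow any number of forward-looking state variables, chosen with full knowledge of the solution. We require that they determine the original states and leave the a priori bounds on those states unchanged. Contraction is measured by a *margin* $\sigma$. When the upper bounding function is the a priori one, as in the examples of MPS, their modulus $\rho$ satisfies $1-\rho\le\sigma$. There are three results.

First, suppose that either of two distributions of the next shock can be implemented at every history, as in repeated moral hazard. For a fixed margin, the value of every contractive dual then tends to the a priori upper bound on payoffs as the discount factor $\delta$ tends to one (Theorem 1).

Second, fix $\delta$ and consider an unconstrained problem with finitely many actions and payoffs strictly inside the a priori bounds. If a spectral radius computed from its optimal actions exceeds one, then every contractive dual has a positive gap (Theorem 2). In a model of effort, this happens at some Pareto weight whenever $\delta(1+p_1-p_0)>1$, where effort raises the probability of success from $p_0$ to $p_1$. The cause is concavity itself. Any monotone, concave operator that respects weak duality magnifies an approximation error $\varepsilon$ to at least $c\varepsilon^{\gamma^*}$, for an explicit $\gamma^*<1$. Every smaller exponent is attained by an exact recursive dual.

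Third, suppose in such a problem that payoffs and transitions depend only on the action, and that not all actions have the same transition. Ties between actions are no longer needed. The largest margin compatible with a dual value of at most $x$ is
$$\exp\Big(-\frac{\Theta(x)+o(1)}{1-\delta}\Big)\qquad\text{as }\delta\to1,$$
where $\Theta$ is an explicit integral of a capacity per unit cost (Theorem 3).

Section 2 sets out the problem and three examples. Section 3 describes the duals that we allow. Sections 4 to 6 give the three results, and the Appendix contains the proofs.

**Literature** Recursive multiplier methods go back to the work published as Marcet and Marimon (2019). Cole and Kubler (2012) obtain a contraction in a weighted sup norm. MPS, later published as Pavoni, Sleet and Messner (2018), obtain one from concavity. Our references to their results follow the 2013 version.

The closest work on exactness is Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2026). The former develop a Negishi method and compare it with the dual approach. The latter show that the inf-sup dual gives the value of a problem with ex ante lotteries, whereas a sup-inf equation corresponds to ex post lotteries. We borrow the idea of reading a dual value as the value of a lottery. These papers study particular operators. Our lower bounds hold simultaneously for all concave operators of the kind described above.

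Several tools come from information theory. The exponent in Theorem 2 involves the function used by Gallager (1968), Sibson (1969) and Arimoto (1973). Capacity per unit cost is studied by Verdú (1990). Stopping when a likelihood ratio crosses a threshold is a standard coding device; see Polyanskiy, Poor and Verdú (2011). The change of measure in our first upper bound is related to the $L_p$ analysis of value iteration in Munos (2007).

## 2 The Problem and Examples

**Shocks and Plans** Let $\mathcal S$ be a set of $n_s<\infty$ shocks, with seed $s_0$, and let $\mathcal A$ be a set of actions. The next shock has distribution $Q(\cdot|s,a)$. A history $h=(s_0,\dots,s_t)$ has date $|h|=t$ and last shock $s(h)$. A plan assigns an action to every history, including those of probability zero.

**States and Constraints** The flow payoff $u(s,a)$ lies in $[\underline v,\bar v]$, and $R:=\bar v-\underline v$. The forward-looking state is
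$$x=(v,w)\in\mathcal V:=[\underline v,\bar v]\times\mathcal W .$$
Here $v$ is the decision maker's payoff, and $w$ collects other variables, such as promises, in a bounded set $\mathcal W$. The set $\mathcal V$ records what is known about states before the problem is solved.

Given continuation states $x'\in\mathcal V^{\mathcal S}$, the current state is $W(s,a,x')\in\mathcal V$. Its first component is
$$v=(1-\delta)u(s,a)+\delta\sum_{s'}Q(s'|s,a)v'(s'),\qquad \delta\in(0,1), \tag{1}$$
and its second depends only on $(s,a,w')$. The constraints are $H(s,a,w')\ge0$, with $H$ bounded. A plan is *feasible* if some state process satisfies the law of motion and the constraints at all histories. The supremum of the initial payoff over feasible plans is $P^*$.

We call the problem *finite* if $\mathcal A$ is finite, $w$ and $H$ are absent, and $\underline v<u<\bar v$.

**Example 1** (*Observable effort*). Effort $a\in\{0,1\}$ yields a success with probability $p_a$, where $0<p_0<p_1<1$. The shock records whether a success occurred. A principal has flow payoff $p_a$ and an agent has flow payoff $-a$. Their continuation payoffs are bounded by $[0,1]\times[-1,0]$. A planner who gives the agent weight $\lambda>0$ faces a finite problem with $u=p_a-\lambda a$ and $[\underline v,\bar v]=[-\lambda,1]$. □

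**Example 2** (*Repeated moral hazard*). As in Spear and Srivastava (1987), effort $i\in\{0,1\}$ is hidden. It generates output distributions $Q_0\ne Q_1$. An action consists of a recommended effort and a wage schedule $c:\mathcal S\to[0,\bar c]$. The agent's flow payoff is $\sum_{s'}Q_i(s')U(c(s'))-ki$, where $U$ is continuous and increasing and $k>0$. The state $w$ is her continuation payoff, $H$ is her incentive constraint, and $u$ is a weighted sum of the two parties' flow payoffs. We assume that some schedule induces high effort in the one-period model. □

**Example 3** (*Project choice with exogenous shocks*). Two shocks are i.i.d. and equally likely. A firm picks a project $i\in\{1,2\}$ and a scale $c\in[0,\bar c]$, and receives $1+c$. Project $i$ is financed against the firm's value in shock $i$:
$$(1-\delta)c\le kv'(i).$$
Assume $k>0$, $\delta+k<1$ and $(1-\delta)\bar c>k(1+\bar c)$, and take $\mathcal V=[1,1+\bar c]$. This is a variation on our framework, because the payoff enters the constraint. Section 5 reduces it to a finite problem. □

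## 3 Recursive Duals

### 3.1 Representations

**Definition 1.** A *representation* consists of a bounded set $Z\subset\mathbb R^N$, a map $\pi$ from $Z$ onto $\mathcal V$, and a law of motion $\Psi:\mathcal S\times\mathcal A\times Z^{\mathcal S}\to Z$ such that
$$\pi(\Psi(s,a,z'))=W\big(s,a,(\pi(z'(s')))_{s'}\big).$$

This permits changes of units and any number of additional forward-looking variables. Write $\pi(z)=(v(z),w(z))$. The dual Bellman operator of MPS for a representation is
$$\mathbf B(D)(s,y)=\inf_{y^H\ge0,\;y'}\Big\{\sup_{a,z'}\Big[y\cdot\Psi(s,a,z')+y^H\cdot H(s,a,w(z'))-\delta\sum_{s'}y'(s')\cdot z'(s')\Big]+\delta\sum_{s'}D(s',y'(s'))\Big\}. \tag{2}$$
The first stage problem and the a priori value function are
$$\ell(D)=\inf_y\Big\{\sup_{z\in Z}[v(z)-y\cdot z]+D(s_0,y)\Big\},\qquad D^0(s,y)=\sup_{z\in Z}y\cdot z .$$

We use the following facts from MPS (Proposition 3, Theorem 1 and Lemma 1). The dual value function $D^*$ is a positively homogeneous fixed point of $\mathbf B$. The dual value is $D_0^*=\ell(D^*)$. The operator preserves sub-linearity. These facts rest on boundedness and on the separability of the Lagrangian, so we impose no other conditions on $\Psi$. Setting all multipliers to zero gives $D^*\le D^0$.

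The *gap* of a representation is $D_0^*-P^*$. The representation is *exact* if its gap is zero.

### 3.2 Contraction

We call a representation *contractive* if it meets the hypotheses of Theorem 2 in MPS. These require continuous real-valued functions $D^-$, $\underline D$ and $\overline D$, with $D^-$ positively homogeneous, and numbers $\varepsilon_0,\varepsilon_1>0$. On the unit sphere of co-states they must satisfy
$$D^-+\varepsilon_0\le\underline D\le D^*\le\overline D,\qquad \underline D\le\mathbf B(\underline D),\qquad \mathbf B(\overline D)\le\overline D,\qquad D^-+\varepsilon_1<\mathbf B(D^-).$$
MPS then obtain a contraction with modulus $\rho=1-\min\,\varepsilon_1/(\overline D-D^-)$, where the minimum is over shocks and the sphere.

**Definition 2.** The *margin* of a contractive representation, with given bounding functions, is the largest $\sigma\in(0,1]$ such that
$$\mathbf B(D^-)\ge(1-\sigma)D^-+\sigma D^0. \tag{3}$$

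A positive $\sigma$ works on the sphere because $D^0-D^-$ is bounded there. The inequality extends to all co-states because both sides are positively homogeneous and continuous; $\mathbf B(D^-)$ is Lipschitz in $y$ since $Z$ is bounded. If $\overline D=D^0$, then $\sigma\ge1-\rho$.

### 3.3 Concave Schemes

Our main estimates use only a few properties of (2).

**Definition 3.** A *concave scheme* specifies, for each $s$, a convex set $\mathcal G_s$ of functions from an arbitrary set of co-states to $[-\infty,\infty)$, with a greatest element $D^0(s,\cdot)$. It also specifies an operator $\mathbf B$ on $\prod_s\mathcal G_s$, a function $\ell$ of $D(s_0,\cdot)$, and a relation "$D(s,\cdot)$ admits $x$". These satisfy:

1. $\mathbf B$ and $\ell$ are monotone and concave.
2. $D^0(s,\cdot)$ admits every $x\in\mathcal V$. If each $D(s',\cdot)$ admits $x'(s')$ and $H(s,a,w')\ge0$, then $\mathbf B(D)(s,\cdot)$ admits $W(s,a,x')$.
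3. If $D(s_0,\cdot)$ admits $(v,w)$, then $\ell(D)\ge v$.

Conditions 2 and 3 express weak duality: the scheme never discards a feasible payoff.

**Proposition 1.** *The recursive dual of every representation is a concave scheme.*

*Proof.* See Appendix A. □

MPS approximate value functions from above. To model such errors, fix $\varepsilon\in[0,1)$ and let
$$D^0_\varepsilon=D^0,\qquad D^{n+1}_\varepsilon=(1-\varepsilon)\mathbf B(D^n_\varepsilon)+\varepsilon D^0,\qquad \hat P_\varepsilon=\lim_n\ell(D^n_\varepsilon).$$
Each update errs by a fraction $\varepsilon$ of its distance from the a priori bound. The iterates decrease, so the limit exists.

For comparison, consider the ordinary Bellman operator of a finite problem. It has every property in Definition 3 except concavity, and it gives $\hat P_\varepsilon-P^*\le\varepsilon R/(1-\delta)$.

## 4 Lower Bounds

A *lottery with exits* of horizon $n$ draws a point $\omega$ from a finite probability space. Each $\omega$ specifies a feasible plan and a set of exit histories, which every shock path meets exactly once, no later than date $n$. Let $A_h$ be the event that no exit strictly precedes $h$, and let $M_h\subset A_h$ be the event that $h$ is an exit. The lottery has *hazard at most* $\varepsilon$ if
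$$\Pr(M_h)\le\varepsilon\Pr(A_h)\qquad\text{whenever }|h|<n. \tag{4}$$
These probabilities hold the history fixed. In contrast, $\mathbb E$ denotes the expectation when $\omega$ is drawn first and shocks are then generated by its plan. The resulting exit date is $\tau$.

**Lemma 1.** *For every concave scheme and every lottery of horizon $n$ with hazard at most $\varepsilon$,*
$$\ell(D^n_\varepsilon)\ge\mathbb E\Big[(1-\delta)\sum_{t<\tau}\delta^tu(s_t,a_t)+\delta^\tau\bar v\Big]. \tag{5}$$

*Proof.* See Appendix B. □

Thus a concave scheme behaves as if the decision maker could exit and collect $\bar v$, provided that each history is used as an exit by only a small share of plans. When actions affect shocks, different plans lead to different histories. Each plan can place its exits where it is likely to go. Exit may then be rare at every fixed history and yet likely under every plan.

The next lemma converts sensitivity to error into a duality gap.

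**Lemma 2.** *If a representation is contractive with margin $\sigma$, then for all $\theta\in(0,1)$,*
$$D_0^*\ge(1-\theta)\hat P_{\theta\sigma}+\theta\underline v .$$

*Proof.* See Appendix B. □

To construct lotteries we need some freedom in the choice of transitions.

**Assumption 1.** *For each $s$ there is a finite family of distributions $Q_i(\cdot|s)$, called options. For every assignment of an option $i_h$ to each history $h$, some feasible plan generates the transition $Q_{i_h}(\cdot|s(h))$ at every $h$.*

Let $\mu=(\mu_s)$ be probability distributions over the options, and let $\underline\mu$ be their least positive entry. For $q\ge1$, define the matrix
$$G_{\mu,q}(s,s')=\delta\Big(\sum_i\mu_s(i)\,Q_i(s'|s)^q\Big)^{1/q}. \tag{6}$$

**Lemma 3.** *Let Assumption 1 hold, let $q>1$ and set $\gamma=1-1/q$. Suppose that $f:\mathcal S\to[0,1]$ satisfies $G_{\mu,q}f\ge f$. For all $n$ and all $\varepsilon\in(0,1)$, there is a lottery over the plans in Assumption 1 with horizon $n$, hazard at most $\varepsilon$, and*
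$$\mathbb E\,\delta^\tau\ge f(s_0)\,(\underline\mu\varepsilon)^\gamma .$$

*Proof.* See Appendix B. □

Write $\mathrm{KL}$ for relative entropy. When options do not depend on $s$, the mutual information between the option and the next shock is
$$I(\mu)=\sum_i\mu(i)\,\mathrm{KL}\Big(Q_i\,\Big\|\,\sum_j\mu(j)Q_j\Big).$$

**Theorem 1.** *Let Assumption 1 hold with the same two options $Q_0\ne Q_1$ at every shock. Let $I=I(\frac12,\frac12)$, and suppose that $\gamma:=\log(1/\delta)/I<1$. Then every concave scheme has*
$$\hat P_\varepsilon\ge\underline v+R\,(\varepsilon/2)^\gamma\qquad\text{for all }\varepsilon\in(0,1),$$
*and every contractive representation with margin $\sigma$ has*
$$D_0^*\ge\underline v+R\,(1-\gamma)(\gamma\sigma/2)^\gamma .$$

*Proof.* See Appendix B. □

For fixed $\sigma$, the last bound tends to $\bar v$ as $\delta\to1$, whatever the value of $P^*$. To keep $D_0^*$ below $\underline v+\kappa R$, with $\kappa\in(0,1)$, the margin must be at most
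$$\exp\Big(-\frac{I\log(1/\kappa)-o(1)}{1-\delta}\Big).$$

**Example 2** (*Repeated moral hazard*). Take a schedule that induces high effort in the one-period model, and let $w^\circ$ be the agent's flow payoff under it. Incentive compatibility gives $U(0)\le w^\circ\le U(\bar c)$. Hence some flat wage induces low effort and also yields $w^\circ$. Any assignment of these two contracts to histories is feasible with the constant promise $w^\circ$, so Assumption 1 holds.

Suppose the success probabilities are $1/4$ and $3/4$, and $\delta=0.999$. Then every contractive dual with margin at least $0.1$ reports a value above $\underline v+0.93R$. □

## 5 Exactness and Contraction

We now fix $\delta$ and a finite problem. Let $V^*$ be its value function and $\mathcal A^*(s)$ its set of optimal actions. Let $\mathcal S^*$ contain $s_0$ and all shocks that optimal actions can reach from it. Take the optimal actions as options, and restrict (6) to $\mathcal S^*$.

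Let $r(q)$ be the largest spectral radius of $G_{\mu,q}$ over $\mu$. Let $r_\infty$ be the spectral radius of
$$G_\infty(s,s')=\delta\max_{a\in\mathcal A^*(s)}Q(s'|s,a),\qquad s,s'\in\mathcal S^* .$$
The function $r$ is continuous and non-decreasing, with $r(1)=\delta$ and limit $r_\infty$. If $r_\infty>1$, let $q^*$ be the least solution of $r(q)=1$, and set
$$\gamma^*=1-1/q^*\in(0,1).$$

**Theorem 2.** *Consider a finite problem.*

*(i) Suppose $r_\infty>1$. There are $c,c'>0$, depending only on the problem, such that every concave scheme has*
$$\hat P_\varepsilon-P^*\ge c\,\varepsilon^{\gamma^*}\qquad\text{for all }\varepsilon\in(0,1),$$
*and every contractive representation with margin $\sigma$ has*
$$D_0^*-P^*\ge c'\sigma^{\gamma^*/(1-\gamma^*)} .$$
*In particular, no representation is both exact and contractive.*

*(ii) Suppose $r_\infty>1$ and $0<\gamma<\gamma^*$. There are a constant $K$ and an exact representation, with $n_s$ additional state variables, such that $\hat P_\varepsilon-P^*\le K\varepsilon^\gamma$. For every small $\sigma>0$ there is also a contractive representation with margin at least $\sigma$ and gap at most $K\sigma^\gamma$.*

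*(iii) If $r_\infty<1$, the conclusions of (ii) hold with $\gamma=1$.*

*Proof.* See Appendix C. □

The representations in (ii) and (iii) use $V^*$. Their role is to show that the exponent of $\varepsilon$ in (i), and the threshold for errors of order $\varepsilon$, cannot be improved.

**Remark 1.** The obstacle is not specific to the metric of MPS. Suppose a concave scheme is a contraction in a norm for which its domain is bounded and $\ell$ is Lipschitz. Then $\|D^n_\varepsilon-D^n_0\|=O(\varepsilon)$ uniformly in $n$, so $\hat P_\varepsilon\le\hat P_0+O(\varepsilon)$. If $r_\infty>1$, part (i) forces $\hat P_0>P^*$.

**Example 1** (*Observable effort*). At the weight $\lambda=p_1-p_0$ both actions are optimal, and $r_\infty=\delta(1+p_1-p_0)$. Composing with $(v^0,v^1)\mapsto v^0+\lambda v^1$ turns any representation of the two-agent problem into one of the planner's problem. Consequently, if $\delta(1+p_1-p_0)>1$, no contractive representation gives the correct value at all Pareto weights.

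For a numerical illustration, take $(p_0,p_1)=(1/4,3/4)$ and $\delta=0.99$. Lemma 3 applies with uniform $\mu$, $f=1$ and $q=1.08$. Lemma 1 then gives
$$\hat P_\varepsilon-P^*\ge(\bar v-P^*)(\varepsilon/2)^{2/27}.$$
An error of $10^{-8}$ per iteration leaves at least 24% of the initial uncertainty $\bar v-P^*$. An error of $10^{-16}$ leaves at least 6%. □

**Example 3** (*Project choice with exogenous shocks*). Define representations as before, with $H$ evaluated at $v(z')$. Operating project $i$ at its largest permitted scale yields
$$v=(1-\delta)+kv'(i)+\tfrac\delta2\big(v'(1)+v'(2)\big).$$
This is (1) for a finite problem with discount factor $\hat\delta=\delta+k$, constant flow payoff $\hat u=(1-\delta)/(1-\hat\delta)$, and probability $(k+\delta/2)/\hat\delta$ that action $i$ leads to shock $i$. Our assumptions ensure that this scale is below $\bar c$ and that $1<\hat u<1+\bar c$.

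Every feasible process of the firm satisfies $\sup v\le1-\delta+\hat\delta\sup v$, and a constant scale attains $\hat u$. So both problems have value $\hat u$. The proofs of Proposition 1 and Lemma 2 allow $H$ to depend on $v'$. Hence each recursive dual of the firm's problem is a concave scheme for the finite problem, and it satisfies Lemma 2. Here $r_\infty=\delta+2k$. Thus no representation is exact and contractive when $\delta+k<1<\delta+2k$. □

## 6 Patient Decision Makers

Theorem 2(i) needs ties between optimal actions. Without ties there is still a conflict between accuracy and contraction, and its size can be found exactly as $\delta\to1$.

Consider a finite problem in which $u(a)$ and $Q_a=Q(\cdot|a)$ do not depend on $s$, and the $Q_a$ are not all equal. Then $P^*=\max_au(a)$. Write $u(\mu)=\sum_a\mu(a)u(a)$. For $x\in(P^*,\bar v]$, define
$$C(x)=\max_\mu\frac{I(\mu)}{x-u(\mu)},\qquad \Theta(x)=\int_x^{\bar v}C(t)\,dt,$$
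where $\mu$ ranges over all distributions on $\mathcal A$. The function $C$ is positive and non-increasing. It is the capacity per unit cost of the channel from actions to shocks when action $a$ costs $x-u(a)$.

Let $\sigma_\delta(x)$ be the supremum of the margins of contractive representations with $D_0^*\le x$. Let $\varepsilon_\delta(x)$ be the supremum of the $\varepsilon$ for which some concave scheme has $\hat P_\varepsilon\le x$.

**Theorem 3.** *For the problems of this section and every $x\in(P^*,\bar v)$,*
$$\lim_{\delta\to1}(1-\delta)\log\frac1{\sigma_\delta(x)}=\lim_{\delta\to1}(1-\delta)\log\frac1{\varepsilon_\delta(x)}=\Theta(x).$$
*Every rate above $\Theta(x)$ is attained with a number of state variables that does not depend on $\delta$.*

*Proof.* See Appendix D. □

A concave scheme therefore needs about $\Theta(x)/((1-\delta)\log2)$ binary digits of accuracy to certify that $P^*\le x$. The ordinary Bellman operator needs at most $\log_2(1/(1-\delta))+O(1)$.

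If all actions have the same payoff and $C_1=\max_\mu I(\mu)$ is the Shannon capacity, the formula reduces to
$$\Theta(x)=C_1\log\frac{\bar v-P^*}{x-P^*}.$$

## 7 Conclusion

Concavity gives the dual Bellman operator its contraction property. When the decision maker can steer the distribution of shocks, it also lets small errors at many histories add up to a large error in value. Additional state variables cannot avoid this, and Theorems 2 and 3 measure how much they can help.

Our matching upper bounds are for unconstrained problems. At a fixed discount factor we determine the best exponent of $\varepsilon$, but we only place the exponent of the margin between $\gamma^*$ and $\gamma^*/(1-\gamma^*)$. We do not treat the boundary case $r_\infty=1$.

## Appendix

### A Proofs for Section 3

*Proof of Proposition 1.* Let $\mathcal G_s$ contain all functions from $\mathbb R^N$ to $[-\infty,\infty)$ that lie below $D^0(s,\cdot)$. Zero multipliers in (2) give $\mathbf B(D)\le D^0$. Both $\mathbf B$ and $\ell$ are infima of maps that are affine and non-decreasing in $D$. This gives condition 1.

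Say that $D(s,\cdot)$ admits $x$ if there is a $z\in Z$ with $\pi(z)=x$ and $D(s,y)\ge y\cdot z$ for all $y$. Since $\pi$ is onto, $D^0$ admits every state. Suppose that each $D(s',\cdot)$ admits $x'(s')$ through $z'(s')$, and that $H(s,a,w')\ge0$. Evaluating the supremum in (2) at $(a,z')$ gives $\mathbf B(D)(s,y)\ge y\cdot\Psi(s,a,z')$. This is condition 2. Evaluating the supremum in $\ell$ at the admitted point gives condition 3. □

### B Proofs for Section 4

In this appendix $E$ denotes an average over $\omega$ with the history held fixed.

*Proof of Lemma 1.* For $\omega\in A_h$, define $F_h(\omega)\in\mathcal G_{s(h)}$ backwards from date $n$. On $M_h$, let $F_h=D^0(s(h),\cdot)$. The remaining event $A_h\setminus M_h$ equals $A_{hs'}$ for every $s'$. On it, let
$$F_h=\mathbf B\big((F_{hs'})_{s'}\big)(s(h),\cdot).$$
We claim that whenever $\Pr(A_h)>0$,
$$E[F_h\mid A_h]\le D_\varepsilon^{n-|h|}(s(h),\cdot).$$
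This is clear if $|h|=n$. Otherwise let $m=\Pr(M_h\mid A_h)\le\varepsilon$. Concavity, monotonicity and the claim at the successors of $h$ give, at the shock $s(h)$,
$$E[F_h\mid A_h]\le mD^0+(1-m)\mathbf B(D_\varepsilon^{n-|h|-1})\le D_\varepsilon^{n-|h|}.$$
The last step uses $m\le\varepsilon$ and the fact that $D^0$ is the greatest element. This proves the claim.

Now fix $\omega$, and let $w(h)$ be a process that makes its plan feasible. Define $v(h)=\bar v$ at exits, and define $v(h)$ by (1) at earlier histories. By condition 2 and backward induction, $F_h(\omega)$ admits $(v(h),w(h))$. Conditions 1 and 3 yield
$$\ell(D^n_\varepsilon)\ge\ell(EF_{s_0})\ge E\,\ell(F_{s_0})\ge E\,v(s_0).$$
The last expression is the right side of (5). □

*Proof of Lemma 2.* We first show that $\ell(D^-)\ge\underline v$. Suppose that $D^-(s^\circ,y^\circ)<\inf_Zy^\circ\cdot z$ for some $(s^\circ,y^\circ)$. In (2), take $y'(s^\circ)=ty^\circ$, set all other multipliers to zero, and let $t\to\infty$. This gives $\mathbf B(D^-)=-\infty$, contrary to (3). Hence $D^-(s,y)\ge\inf_Zy\cdot z$. Since also $\sup_Z[v(z)-y\cdot z]\ge\underline v-\inf_Zy\cdot z$, we obtain $\ell(D^-)\ge\underline v$.

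Let $\varepsilon=\theta\sigma$, $\theta_0=1$ and $\theta_{n+1}=\max\{(1-\sigma)\theta_n,\theta\}$. We show by induction that
$$D^*\ge(1-\theta_n)D^n_\varepsilon+\theta_nD^- . \tag{7}$$
The case $n=0$ is $D^*\ge D^-$. Applying $\mathbf B$ to (7), and using concavity and (3), gives
$$D^*\ge\theta_n\sigma D^0+(1-\theta_n)\mathbf B(D^n_\varepsilon)+\theta_n(1-\sigma)D^- . \tag{8}$$
Since $D^*\le D^n_\varepsilon$, we have $D^-\le\mathbf B(D^n_\varepsilon)\le D^0$. The right side of (7) at $n+1$ is another convex combination of these three functions. Its weight on $D^0$ is $(1-\theta_{n+1})\varepsilon\le\theta_n\sigma$. Its weight on $D^-$ is $\theta_{n+1}\ge\theta_n(1-\sigma)$. It is therefore at most the right side of (8), which completes the induction.

For large $n$ we have $\theta_n=\theta$. Applying $\ell$ to (7) gives the result. □

*Proof of Lemma 3.* Draw $i_h$ from $\mu_{s(h)}$, independently across histories with $|h|<n$. Fix the later options arbitrarily, and use the plan supplied by Assumption 1. Define
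$$m(s,s')=\sum_i\mu_s(i)Q_i(s'|s)^q,\qquad \Lambda(s,i,s')=\frac{Q_i(s'|s)^q}{m(s,s')},$$
with $\Lambda=1$ when $m=0$. As a function of $i$, $\Lambda$ has mean one and is at most $1/\underline\mu$ on the support of $\mu_s$. Set
$$b_{s_0}=\varepsilon,\qquad b_{hs'}=b_h\,\Lambda(s(h),i_h,s').$$
Exit at the first $h$ with $b_h\ge1$ or $|h|=n$.

To check the hazard, we show that $E[(b_h-\varepsilon)1_{A_h}]\le0$ for all $h$. This holds at $s_0$. If it holds at $h$ with $|h|<n$, then it holds with $A_h\setminus M_h$ in place of $A_h$, because $b_h>\varepsilon$ on $M_h$. The option $i_h$ is independent of $b_h$ and of this event, and $\Lambda$ has mean one. So the inequality passes to $hs'$. It follows that for $|h|<n$,
$$\Pr(M_h)\le E[b_h1_{A_h}]\le\varepsilon\Pr(A_h).$$

Next follow the realized history, and write $b_t$ for the value of $b$ at date $t$. Since $1+q\gamma=q$,
$$\delta\sum_i\mu_s(i)\,Q_i(s'|s)\,\Lambda(s,i,s')^\gamma=\delta\, m(s,s')^{1-\gamma}=G_{\mu,q}(s,s').$$
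Together with $G_{\mu,q}f\ge f$, this makes $\delta^tf(s_t)b_t^\gamma$ a submartingale for $t\le n$. Also $b_\tau\le1/\underline\mu$. Optional stopping gives
$$f(s_0)\varepsilon^\gamma\le\mathbb E\big[\delta^\tau f(s_\tau)b_\tau^\gamma\big]\le\underline\mu^{-\gamma}\,\mathbb E\,\delta^\tau.\qquad\square$$

*Proof of Theorem 1.* Let $\mu$ be uniform, $q=1/(1-\gamma)$ and $\bar Q=(Q_0+Q_1)/2$. Apply Hölder's inequality at each $s'$ in the support of $\bar Q$, and then Jensen's inequality:
$$\sum_{s'}\Big(\sum_i\mu(i)Q_i(s')^q\Big)^{1/q}\ge\sum_{s',i}\mu(i)Q_i(s')\Big(\frac{Q_i(s')}{\bar Q(s')}\Big)^\gamma\ge e^{\gamma I}=\frac1\delta .$$
So Lemma 3 applies with $f=1$. The right side of (5) is at least $\underline v+R\,\mathbb E\delta^\tau$, which gives the first bound. Lemma 2 with $\theta=\gamma$ gives the second. □

### C Proofs for Section 5

*Proof of Theorem 2(i).* Choose $\mu$ so that $G=G_{\mu,q^*}$ has spectral radius one. By the Perron–Frobenius theorem there is a non-zero $f\ge0$ with $Gf=f$. Wherever $f(s)=0$, replace $\mu_s$ by the uniform distribution on $\mathcal A^*(s)$. We still have $Gf\ge f$.

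Some path generated by optimal actions leads from $s_0$ to the support of $f$. If it first arrives after $j$ steps, then $(G^jf)(s_0)>0$. Replace $f$ by $G^jf$, rescale it to have maximum one, and extend it by zero outside $\mathcal S^*$. Now $Gf\ge f$ and $f(s_0)>0$.

Apply Lemma 3 with optimal actions as options. Every plan in the lottery is optimal after every history. The right side of (5) therefore equals
$$P^*+\mathbb E\big[\delta^\tau(\bar v-V^*(s_\tau))\big].$$
This gives the first bound, with $c=(\bar v-\max_sV^*(s))f(s_0)\underline\mu^{\gamma^*}>0$.

Since $P^*+c\le\bar v$, Lemma 2 implies that for all $\theta\in(0,1)$,
$$D_0^*-P^*\ge c(\theta\sigma)^{\gamma^*}-\theta R .$$
Take $\theta=\big(c\sigma^{\gamma^*}/(2R)\big)^{1/(1-\gamma^*)}$. The right side then equals $\theta R$, which is the second bound. □

All our upper bounds use one construction. Take a finite problem, a number $\eta\in[0,1]$, and finitely many functions $\psi_j:[\underline v,\bar v]\to[0,1]$ with Lipschitz constant $L$. Let $\pi(v,\xi)=v$ and
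$$Z=\{(v,\xi):v\in[\underline v,\bar v],\ \psi_j(v)-\eta\le\xi_j\le1+\eta\ \text{for all }j\},\qquad \Psi=\big(W,(\psi_j(W))_j\big), \tag{9}$$
where $W=W(s,a,v')$. Let $\mathbf e_j$ be the unit co-state on $\xi_j$. For a given $\varepsilon\in[0,1)$, put
$$d(s,j)=\eta+\lim_n\max\{0,D^n_\varepsilon(s,\mathbf e_j)\}.$$

**Lemma 4.** *The representation (9) has the following properties.*

*(a) Fix $(s,j)$. Suppose that $n(s',i)\ge0$ and that $\psi_j(W(s,a,v'))\le\sum_{s',i}n(s',i)\psi_i(v'(s'))$ for all $a$ and $v'$. Then*
$$d(s,j)\le\eta+2\varepsilon+\sum_{s',i}n(s',i)\,d(s',i).$$

*(b) If $t\ge0$ and $v\le x+t\psi_j(v)$ for all $v$, then $P^*\le D_0^*\le\hat P_\varepsilon\le x+t\,d(s_0,j)$.*

*(c) Let $m_0>0$ be the distance from the range of $u$ to $\{\underline v,\bar v\}$. If $\eta>0$, the representation is contractive with $\overline D=D^0$, and its margin is at least*
$$\frac{\min\{(1-\delta)m_0,\ \eta/(1+L)\}}{\operatorname{diam}Z}.$$

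*Proof.* Let $D^-(s,y)=\min_Zy\cdot z$. Every plan generates a process in $Z$ that obeys $\Psi$. Weak duality therefore gives $D^*\ge D^-$ and $D_0^*\ge P^*$. Since $D^*\le D^n_\varepsilon\le D^0$, the iterates are real-valued and $D_0^*\le\hat P_\varepsilon$. They are sub-linear because $D^0$ is and $\mathbf B$ preserves this property.

(a) In (2), take $y=\mathbf e_j$ and $\delta y'(s')=\sum_in(s',i)\mathbf e_i$. Sub-linearity and $\xi_i\ge\psi_i(v)-\eta$ give, for each iterate $D$,
$$\mathbf B(D)(s,\mathbf e_j)\le\sum_{s',i}n(s',i)\big(\eta+D(s',\mathbf e_i)\big).$$
Now use $D^0(s,\mathbf e_j)\le2$ and pass to the limit.

(b) Take $y=t\mathbf e_j$ in the definition of $\ell$.

(c) Let $r$ be the numerator of the stated bound. The ball of radius $r$ around any value of $\Psi$ lies in $Z$. Hence $y\cdot\Psi\ge D^-(s,y)+r\|y\|$. For given $y'$, evaluate the supremum in (2) at points $z'(s')$ that minimize $y'(s')\cdot z$. This shows that
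$$\mathbf B(D^-)\ge D^-+r\|y\|.$$
The function $\underline D=\mathbf B(D^-)$ is Lipschitz in $y$. Monotonicity gives $\underline D\le\mathbf B(\underline D)$ and $\underline D\le D^*$. All the conditions of Section 3.2 therefore hold with $\varepsilon_0=\varepsilon_1=r/2$. The bound on the margin follows from $D^0-D^-\le\|y\|\operatorname{diam}Z$. □

*Proof of Theorem 2(ii) and (iii).* Let $p=1/\gamma$.

*Step 1.* We find a number $\kappa\in(0,1)$, a positive vector $g$ on $\mathcal S^*$, and probability vectors $\nu(s,\cdot)$ on $\mathcal S^*$ such that
$$\Big(\frac{\delta}{g(s)}\sum_{s'}Q(s'|s,a)e(s')\Big)^p\le\kappa\sum_{s'}\nu(s,s')\Big(\frac{e(s')}{g(s')}\Big)^p \tag{10}$$
for all $s\in\mathcal S^*$, $a\in\mathcal A^*(s)$ and $e\ge0$.

In case (iii), take $g=\sum_{t\ge0}G_\infty^t\mathbf 1$ and $\kappa=1-1/\max g$, and let $\nu(s,s')$ be proportional to $G_\infty(s,s')g(s')$. Then (10) follows from $G_\infty g=g-\mathbf 1\le\kappa g$.

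In case (ii), let $q=1/(1-\gamma)<q^*$, so that $r(q)<1$. The vector $g_\mu=\sum_{t\ge0}G_{\mu,q}^t\mathbf 1$ is continuous in $\mu$. Let $g$ be a $g_\mu$ with the largest sum of coordinates. Then $\mathbf 1+G_{\mu,q}g\le g$ for every $\mu$. Otherwise, substituting the offending row into the maximizer would raise one coordinate of $g$ and lower none. Hence $G_{\mu,q}g\le\kappa g$ for all $\mu$, with $\kappa=1-1/\max g$.

Fix $s$, and write $Q_a=Q(\cdot|s,a)$ and $m=\sum_a\mu_s(a)Q_a^q$. Choose $\mu_s$ to maximize
$$\Phi=\sum_{s'}g(s')\,m(s')^{1/q}.$$
The function $t^{1/q}$ has infinite slope at zero, so $m(s')>0$ whenever some optimal action reaches $s'$. Restrict sums to these shocks. The first-order condition for shifting weight toward $a$ is $\sum_{s'}g\,m^{-1/p}Q_a^q\le\Phi$. Put $\nu(s,\cdot)=g\,m^{1/q}/\Phi$. Hölder's inequality gives
$$\sum_{s'}Q_ae\le\Big(\sum_{s'}g\,m^{-1/p}Q_a^q\Big)^{1/q}\Big(\sum_{s'}g\,m^{1/q}(e/g)^p\Big)^{1/p}\le\Phi\Big(\sum_{s'}\nu\,(e/g)^p\Big)^{1/p}.$$
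Since $\delta\Phi\le\kappa g(s)$ and $\kappa^p\le\kappa$, (10) follows.

*Step 2.* We extend the estimate to all actions and shocks. Let $e_s(v)=(v-V^*(s))_+$. Let $\zeta>0$ be a lower bound on the loss $V^*(s)-W(s,a,V^*)$ from any suboptimal action. Choose $b>0$, then $k\ge1$, then $K_0$, so that
$$\kappa':=\kappa+n_sb<1,\qquad \delta^k\le b/2,\qquad (R/\min g)^p\le bK_0\zeta^k/2 .$$
Define
$$\varphi_s(v)=\big(e_s(v)/g(s)\big)^p+K_0\,e_s(v)^k .$$
For $s\notin\mathcal S^*$, omit the first term and set $\nu(s,\cdot)=0$.

Given $v'$, let $\bar e=\max_{s'}e_{s'}(v'(s'))$. For every action,
$$e_s(W)\le\delta\sum_{s'}Q(s'|s,a)\,e_{s'}(v'(s'))\le\delta\bar e .$$
So the second term of $\varphi_s(W)$ is at most $bK_0\bar e^k/2$. If $a$ is optimal, the first term is controlled by (10). If $a$ is suboptimal, the first term vanishes unless $\bar e\ge\zeta$, and in that case it is at most $bK_0\bar e^k/2$. Since $K_0\bar e^k\le\sum_{s'}\varphi_{s'}(v'(s'))$, we obtain
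$$\varphi_s(W(s,a,v'))\le\sum_{s'}\big(\kappa\nu(s,s')+b\big)\varphi_{s'}(v'(s')).$$

*Step 3.* Use (9) with $\psi_s=\varphi_s/M$, where $M=\max_s\varphi_s(\bar v)$. Lemma 4(a) gives
$$\max_sd(s,s)\le\frac{\eta+2\varepsilon}{1-\kappa'} .$$
For $t>0$ and $e\ge0$ we have $e\le t+t^{1-p}e^p$. Therefore
$$v\le P^*+t+t^{1-p}g(s_0)^pM\,\psi_{s_0}(v).$$
Apply Lemma 4(b) with $t=(\eta+\varepsilon)^\gamma$, or let $t\to0$ if $\eta=\varepsilon=0$. For a constant $K_1$ independent of $\eta$ and $\varepsilon$,
$$P^*\le D_0^*\le\hat P_\varepsilon\le P^*+K_1(\eta+\varepsilon)^\gamma .$$
The choice $\eta=0$ gives the exact representation. For small $\eta>0$, Lemma 4(c) gives a margin of at least a constant times $\eta$, and the choice $\varepsilon=0$ bounds the gap. □

### D Proofs for Section 6

*Proof of Theorem 3.*

*Necessity.* Fix $0<\vartheta<\Theta(x)$. Choose $x<x_0<\dots<x_k=\bar v$ such that
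$$\sum_{j=1}^kC(x_j)(x_j-x_{j-1})>\vartheta .$$
Let $\mu_j$ attain $C(x_j)$, and define
$$T_j=\log\frac{x_j-u(\mu_j)}{x_{j-1}-u(\mu_j)}\ \ge\ \frac{x_j-x_{j-1}}{x_j-u(\mu_j)} .$$
Then
$$\sum_jT_jI(\mu_j)>\vartheta,\qquad x_{j-1}=(1-e^{-T_j})u(\mu_j)+e^{-T_j}x_j . \tag{11}$$

Divide the first dates into consecutive blocks $j=1,\dots,k$ of lengths $\lfloor T_j/(1-\delta)\rfloor$, and let $T$ be their total length. For each date $t$ in block $j$, draw an action $a_t$ independently from $\mu_j$, and put $\bar Q_t=\sum_a\mu_j(a)Q_a$. Use a fixed action from date $T$ on. For a history $h$ of date $T$, let
$$\Lambda_h=\prod_{t<T}\frac{Q_{a_t}(s_{t+1})}{\bar Q_t(s_{t+1})},\qquad 0/0:=0 .$$
Take any $n>T$ and any $\varepsilon\in[e^{-\vartheta/(1-\delta)},1)$. Exit at date $T$ if $\Lambda_h\ge1/\varepsilon$, and at date $n$ otherwise. For fixed $h$, the mean of $\Lambda_h$ is at most one. Markov's inequality shows that the hazard is at most $\varepsilon$.

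Along the realized history, $\log\Lambda_h$ is a sum of $T$ independent, uniformly bounded terms. Those in block $j$ have mean $I(\mu_j)$. By Chebyshev's inequality, $(1-\delta)\log\Lambda_h$ converges in probability to $\sum_jT_jI(\mu_j)$ as $\delta\to1$. By (11), the probability $\beta$ of not exiting at date $T$ tends to zero, uniformly in $\varepsilon$.

The right side of (5) is at least
$$(1-\delta)\sum_{t<T}\delta^t\,\mathbb Eu(a_t)+\delta^T\bar v-R\beta .$$
By the recursion in (11), this tends to $x_0$. So for $\delta$ near one, every concave scheme has $\hat P_\varepsilon\ge(x+x_0)/2>x$ for all such $\varepsilon$.

Now suppose that a contractive representation has $(1-\delta)\sigma\ge e^{-\vartheta/(1-\delta)}$. Lemma 2 with $\theta=1-\delta$ gives
$$D_0^*\ge\delta(x+x_0)/2+(1-\delta)\underline v ,$$
which exceeds $x$ for $\delta$ near one. Both lower limits in the theorem are therefore at least $\vartheta$.

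*Sufficiency.* Fix $\vartheta>\Theta(x)$. Choose $P^*<x_0<\dots<x_k=\bar v$ and $\zeta>0$ such that $x_0+\zeta<x$ and
$$\vartheta':=\sum_{j=0}^{k-1}C(x_j)(x_{j+1}+\zeta-x_j)<\vartheta .$$
These choices do not depend on $\delta$.

For $j<k$, let $\mu_j$ attain $C_j=C(x_j)$, and put $\nu_j=\sum_a\mu_j(a)Q_a$. The function $I(\mu)-C_j(x_j-u(\mu))$ attains its maximum of zero at $\mu_j$. The derivative of $I$ at $\mu_j$ in the direction of the point mass on $a$ is $\mathrm{KL}(Q_a\|\nu_j)-I(\mu_j)$. The first-order condition is thus
$$\mathrm{KL}(Q_a\|\nu_j)\le C_j\,(x_j-u(a))\qquad\text{for all }a. \tag{12}$$

Let $E_j(v)=\exp\big(C_j(v-x_j)/(1-\delta)\big)$. Jensen's inequality gives
$$\sum_{s'}Q_a(s')\log E_j(v'(s'))\le\mathrm{KL}(Q_a\|\nu_j)+\log\sum_{s'}\nu_j(s')E_j(v'(s')).$$
Combining this with (1), (12) and $\mathrm{KL}\ge0$,
$$\log E_j(W)=C_j(u(a)-x_j)+\delta\sum_{s'}Q_a(s')\log E_j(v'(s'))\le\delta\log\sum_{s'}\nu_j(s')E_j(v'(s')).$$
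Since $t^\delta\le1+\delta(t-1)$ for $t>0$, it follows that
$$(E_j(W)-1)_+\le\delta\sum_{s'}\nu_j(s')\big(E_j(v'(s'))-1\big)_+ . \tag{13}$$

Define
$$M_j=E_j(x_{j+1}+\zeta),\qquad \psi_j=\min\{1,\ (E_j-1)_+/M_j\}.$$
The function $\psi_j$ has Lipschitz constant at most $2C_j/(1-\delta)$. For $\delta$ near one, $M_j\psi_j(v)\ge1$ whenever $v\ge x_j+\zeta$. We claim that
$$\psi_j(W)\le\delta\sum_{s'}\nu_j(s')\psi_j(v'(s'))+M_{j+1}\sum_{s'}\psi_{j+1}(v'(s')), \tag{14}$$
where the last term is absent for $j=k-1$. If some $v'(s')$ exceeds $x_{j+1}+\zeta$, then $j<k-1$ and the last term is at least one. Otherwise the cap in $\psi_j$ does not bind at any $v'(s')$, and (13) applies. This proves (14).

Use (9) with these $k$ functions, and let $d_j=\max_sd(s,j)$. Lemma 4(a) gives
$$(1-\delta)d_j\le\eta+2\varepsilon+n_sM_{j+1}d_{j+1},$$
again without the last term for $j=k-1$. By backward induction,
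$$d_0\le(\eta+2\varepsilon)\Big(\frac{2n_s}{1-\delta}\Big)^kM_1\cdots M_{k-1}.$$
We also have $v\le x_0+\zeta+RM_0\psi_0(v)$ and $\prod_{j<k}M_j=e^{\vartheta'/(1-\delta)}$. Lemma 4(b) yields
$$D_0^*\le\hat P_\varepsilon\le x_0+\zeta+R(\eta+2\varepsilon)\Big(\frac{2n_s}{1-\delta}\Big)^ke^{\vartheta'/(1-\delta)} .$$

Take $\eta=\varepsilon=e^{-\vartheta/(1-\delta)}$. Since $\vartheta'<\vartheta$, the right side is below $x$ for $\delta$ near one. By Lemma 4(c), the representation is contractive with margin at least a constant times $(1-\delta)\eta$. Both upper limits in the theorem are therefore at most $\vartheta$, and the representation has $k+1$ state variables. □
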